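\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dff}{Definition}

\newcommand\K{\mathbf{K}}
\newcommand\Ks{\mathbf{Ks}}
\newcommand\I{\mathbf{I}}
\newcommand\E{\mathbf{E}}
\newcommand\dd{\mathbf{d}}
\newcommand\tb{\mathbf{t}}
\newcommand\ch{\mathcal{H}}
\newcommand\Tr{\operatorname{Tr}}
\newcommand\lea{<^{+}}
\newcommand\gea{>^{+}}
\newcommand\eqa{=^{+}}
\newcommand\lel{<^{\log}}

\title{A Sharp Quantum Outlier Theorem\\ for Subspaces and Sets of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epstein proved that, relative to a computable $n$ qubit state $\sigma$, the image of a rational projector of rank $2^m$ contains a state of randomness deficiency at least $3m-2n$, less the information that the halting sequence has about the projector. We raise $3m-2n$ to $m$. For each $k\le m$ we find a subspace of dimension $2^k$ in which every state has deficiency at least $m-k$, with the same correction. Replacing rank by squared Gaussian width extends the theorem to compact sets of states defined by rational polynomial inequalities. These bounds hold up to logarithmic terms, and they are optimal to that precision for the maximally mixed $\sigma$. For invertible $\sigma$ we also determine the largest deficiency in each image, up to halting information and logarithmic terms. It is $m$ plus the deficiency of the normalized projector.
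\end{abstract}

\section{Introduction}

Algorithmic information theory calls a data point $x$ an outlier of a probability $p$ when the universal lower computable $p$-test is large at $x$. The logarithm of that value is the randomness deficiency of $x$. G\'acs \cite{Gacs01} carried this notion over to quantum states. The model becomes a computable density matrix $\sigma$, the universal test becomes a positive matrix $\tb_\sigma$ with $\Tr\sigma\tb_\sigma\le1$, and a state $\rho$ receives the score
$$\dd(\rho|\sigma)=\log\Tr\tb_\sigma\rho .$$

Classically, outliers are hard to avoid. A set of $2^m$ points has a member of deficiency about $m$ unless the set is exotic, meaning that the halting sequence $\ch$ has much information about it \cite{Epstein21,Epstein22}. Epstein \cite{Epstein23} proved a quantum counterpart. Relative to an $n$ qubit state $\sigma$, every elementary (that is, rational) projector $P$ of rank $2^m$ satisfies
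\begin{equation}\label{eq:old}
3m-2n\lel\max_{\ket\phi\in\mathrm{Image}(P)}\dd(\ket\phi|\sigma)+\I(P;\ch).
\end{equation}
We know of no stronger published bound. It is empty when $m\le 2n/3$. The related Quantum EL Theorem \cite{EpsteinEL23}, on simple states in the image of $P$, has the corresponding term $3(n-m)$.

In this paper we strengthen \eqref{eq:old} in three ways. Throughout, $\sigma$ is computable, complexities are relative to $\sigma$, and the summary below omits logarithmic terms.

First, $3m-2n$ can be replaced by $m$, and the outliers fill subspaces. For each $k\le m$, the image of an elementary $P$ has a subspace of dimension $2^k$ whose states all have deficiency at least $m-k-\I(P;\ch)$ (Theorem \ref{thr:proj}). For $k=0$ the error term depends on neither $m$ nor $n$.

Second, linear structure is not needed. Every compact set $S$ of pure or mixed states defined by rational polynomial inequalities has a member of deficiency at least $\log\gamma(S)-\I(S;\ch)$, where $\gamma(S)$ is its squared Gaussian width (Theorem \ref{thr:set}). This covers codebooks and the outputs of noisy encoders. For $2^m$ orthonormal states the guarantee is $\log m$, where the classical theorem would suggest $m$.

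Third, for invertible $\sigma$ the lower bounds can be refined to two-sided estimates for each individual set (Theorem \ref{thr:exact}). For an elementary projector with negligible halting information,
$$\max_{\ket\phi\in\mathrm{Image}(P)}\dd(\ket\phi|\sigma)\approx m+\dd(2^{-m}P|\sigma).$$

The proofs also remove the halting term from the bound $m$ when $P$ has a description of at most $2^m$ bits under a fixed total decoder (Corollary \ref{cor:explicit}). Theorem \ref{thr:opt} gives matching examples for the maximally mixed $\sigma$. It shows that Theorem \ref{thr:proj} is optimal for all $k\le m<n$, and that Theorem \ref{thr:set} is attained by an isometric copy of every such set on $n-1$ qubits.

The general method, which is to build a test at random and derandomize it through stochasticity, is due to Epstein and Levin \cite{EL11,Levin16}. Random rank one tests were used in \cite{Epstein23}. The double use of Markov's inequality in Lemma \ref{lmm:select} follows \cite[Lemma 1]{Epstein22}. Theorem \ref{thr:exact} is a quantum form of the comparison between sum and maximum in \cite{Epstein21}. The stopped enumeration in Theorem \ref{thr:opt} has a classical precedent in \cite[Section 4.4]{Epstein22}. What we add is to draw the tests from Gaussian distributions, whose covariance may be the universal test itself, and to exploit their concentration.

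\section{Conventions}

Logarithms are to base 2. We write $f\lea g$ for $f\le g+O(1)$, and use $\gea$ and $\eqa$ accordingly. We write $f\lel g$ for $f\le g+O(\log(|g|+2))$. Fix $n\ge1$, put $N=2^n$, and let $\sigma$ be a density matrix on $\mathbb{C}^N$. The universal machine is relativized to a string from which a fixed algorithm computes $n$ and $\sigma$. All algorithms may read this string, and no implied constant depends on it.

Prefix complexity is denoted $\K$, and $\I(x;\ch)=\K(x)-\K(x|\ch)$. A matrix is \emph{elementary} if its entries lie in $\mathbb{Q}+i\mathbb{Q}$. An \emph{elementary probability} is a finitely supported one with rational values. Such objects are identified with their encodings. For an elementary probability $Q$ with $Q(x)>0$, put $\dd(x|Q)=\lfloor-\log Q(x)\rfloor-\K(x|Q)$. We give stochasticity a scale parameter $a\ge1$:
$$\Ks_a(x)=\min_Q\Big\{\K(Q)+\log\Big(1+\frac{\max\{\dd(x|Q),0\}}{a}\Big)\Big\}.$$
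The next two lemmas are known. We include proofs of the forms used here.

\begin{lmm}[\cite{Levin16,Epstein21}]\label{lmm:ks}
$\Ks_a(x)\le\Ks_1(x)\lel\I(x;\ch)$.
\end{lmm}
\begin{proof}
Let $\K_s$ be the upper approximation to $\K$ after $s$ steps, finite on finitely many strings, and let $\Omega=\sum_y2^{-\K(y)}$. From $j$ and the $j$ bit integer $\lceil2^j\Omega\rceil-1$ one finds an $s$ with $\Omega-\sum_y2^{-\K_s(y)}\le2^{-j}$. The set $D_j=\{y:\K_s(y)>\K(y)\}$ is decidable from $j$ and $\ch$, and $\sum_{y\in D_j}2^{-\K(y)}\le2^{1-j}$. By the coding theorem relative to $\ch$, its members have $\I(y;\ch)\gea j-\K(j)$. So $x\notin D_j$ for some $j\lel\I(x;\ch)$. Take $Q$ proportional to $2^{-\K_s}$. Then $\K(Q)\lea j+\K(j)$ and $\dd(x|Q)\le\K(x)-\K(x|Q)\lea\K(Q)$.
\end{proof}

\begin{lmm}[Conservation, cf.\ \cite{Levin84,Epstein22}]\label{lmm:cons}
If a program $q$ maps $x$ to an elementary probability $\nu$, then $\log\sum_y\nu(y)2^{\I(y;\ch)}\lea\I(x;\ch)+\K(q)$. In particular, if $q$ maps $x$ to a string $y$, then $\I(y;\ch)\lea\I(x;\ch)+\K(q)$.
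\end{lmm}
\begin{proof}
Let $\nu_{q,x}$ be the probability that $q$ outputs on $x$, or zero if there is none. The coding theorem gives $\sum_{q,x}2^{-\K(q)-\K(x)}\nu_{q,x}(y)=O(2^{-\K(y)})$. Hence the function
$$x\mapsto 2^{-\K(x)}\sum_{q,y}2^{-\K(q)}\nu_{q,x}(y)2^{\I(y;\ch)}$$
has bounded sum. It is lower computable relative to $\ch$, so it is $O(2^{-\K(x|\ch)})$.
\end{proof}

\emph{Positive} means positive semidefinite, and $A\le B$ means that $B-A$ is positive. The eigenvalues of a positive $A$ are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $I$ is the identity.

A \emph{$\sigma$-test} is the sum $T=\sum_{i\ge1}\Delta_i$ of a computable sequence of elementary positive matrices with $\sum_i\Tr\sigma\Delta_i\le1$. As universal test we take
$$\tb=\tb_\sigma=\tfrac12I+\tfrac12\sum_A2^{-\K(A)}A,$$
where $A$ ranges over the elementary positive matrices with $\Tr\sigma A<1$. To see that it is universal, write $\Delta_i=w_iA_i$ with $w_i$ rational and $0<w_i-\Tr\sigma\Delta_i<2^{-i}$. Then $\sum_iw_i\le2$, and the coding theorem gives $T\le O(2^{\K(T)})\tb$.

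Let $\tb^s$ be the part of $\tb$ enumerated in $s$ steps. These are elementary matrices with $I/2=\tb^0\le\tb^1\le\cdots$. They converge when $\sigma$ is invertible. For singular $\sigma$ we allow deficiencies to be infinite.

\begin{dff}[Quantum Randomness Deficiency]
For a state $\rho$, $\dd(\rho|\sigma)=\log\sup_s\Tr\tb^s\rho$. For a set $S$ of states, $\dd(S|\sigma)=\sup_{\rho\in S}\dd(\rho|\sigma)$. For a projector $P$ of rank at least $2^k$, where $k\ge0$ is an integer,
$$\dd_k(P|\sigma)=\sup_V\ \inf_{\ket\phi\in V}\dd(\ket\phi|\sigma),$$
where $V$ ranges over the $2^k$ dimensional subspaces of $\mathrm{Image}(P)$ and $\ket\phi$ over unit vectors.
\end{dff}

These quantities are at least $-1$, and $\dd_0(P|\sigma)$ is the maximum in \eqref{eq:old}. By the Courant--Fischer theorem, $\dd_k(P|\sigma)\ge\log\lambda_{2^k}(P\tb^sP)$ for every $s$. For invertible $\sigma$ we have $\dd_k(P|\sigma)=\log\lambda_{2^k}(P\tb P)$.

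A \emph{Gaussian} vector or matrix has independent complex entries, with independent real and imaginary parts that are normal with mean 0 and variance $1/2$. The letter $g$ denotes a Gaussian vector in $\mathbb{C}^N$, so $\E gg^*=I$. For a real $L$-Lipschitz function $f$ of a Gaussian vector, the Poincar\'e and concentration inequalities \cite{BLM13} state that
\begin{equation}\label{eq:gauss}
\mathrm{Var}(f)\le L^2/2,\qquad \Pr[f\le\E f-u]\le e^{-u^2/L^2}\quad(u\ge0).
\end{equation}
We also use Tarski's theorem \cite{Tarski51} that first order statements about the ordered field of reals are decidable.

\section{Results}

\begin{thr}\label{thr:proj}
Relativized to a computable $n$ qubit state $\sigma$, let $P$ be an elementary projector of rank $2^m$, let $0\le k\le m$, and put $\kappa=\Ks_{2^{m+k}}(P)$. Then
$$m-k\le\dd_k(P|\sigma)+\kappa+O(\log(\kappa+k+2)),$$
and $\kappa\lel\I(P;\ch)$. In particular,
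$$m-\max_{\ket\phi\in\mathrm{Image}(P)}\dd(\ket\phi|\sigma)\lel\I(P;\ch).$$
\end{thr}

The proof uses two lemmas. The first says that a multiple of the universal test achieves whatever a random test achieves.

\begin{dff}[Target System]
A target system assigns to each $k\in\mathbb{N}$ and each string $x$ an integer $a(k,x)\ge1$ and a set $G(k,x)$ of positive $N\times N$ matrices, subject to three conditions.
\begin{enumerate}
\item The function $a$ is computable, and membership of an elementary matrix in $G(k,x)$ is decidable uniformly in $k$ and $x$.
\item Each $G(k,x)$ is open in the cone of positive matrices and upward closed under $\le$.
\item For every $k$ and every finite set $F$ of strings there is a random positive matrix $X$ with $\E\Tr\sigma X\le1$ and $\Pr[X\notin G(k,x)]\le2^{-a(k,x)/16}$ for all $x\in F$.
\end{enumerate}
\end{dff}

When we specify a system on only some pairs $(k,x)$, the other pairs receive $a=1$ and the whole cone.

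\begin{lmm}\label{lmm:select}
Fix a target system. For all $k$ and $x$, with $\kappa=\Ks_{a(k,x)}(x)$, there are a stage $s$ and a number $\ell\le\kappa+O(\log(\kappa+k+2))$ such that $2^\ell\tb^s\in G(k,x)$.
\end{lmm}
\begin{proof}
Let $Q$ be an elementary probability, let $j,k\in\mathbb{N}$, and put $r=2^{j+4}$. Apply condition 3 to the support of $Q$, and let $Y$ be the sum of $r$ independent copies of $X$. If any copy lies in $G(k,y)$, then so does $Y$. Hence $\Pr[Y\notin G(k,y)]\le2^{-2^ja(k,y)}$ for every $y$ in the support. By Markov's inequality, each of the conditions
\begin{equation}\label{eq:Y}
\Tr\sigma Y<3r,\qquad\sum_{y\,:\,Y\notin G(k,y)}Q(y)2^{2^ja(k,y)}\le3
\end{equation}
fails with probability at most $1/3$. So some $Y$ satisfies both. By openness, both persist for nearby positive matrices, and we may take $Y$ elementary. The first condition is semidecidable and the second is decidable. Thus a search finds such a $Y$ from $(Q,j,k)$.

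Now fix $x$, put $a=a(k,x)$, let $Q$ attain $\Ks_a(x)$, and put $d=\max\{\dd(x|Q),0\}$. Take
$$j=\lceil\log(1+d/a)+\log(k+2)\rceil+c$$
for a constant $c$ chosen below. Suppose that $Y\notin G(k,x)$. The terms of the sum in \eqref{eq:Y}, divided by 3, form a semimeasure computable from $(Q,j,k)$. Therefore
$$\K(x|Q)\lea-\log Q(x)-2^ja+\K(j)+\K(k),$$
which gives $2^ja\lea d+\K(j)+\K(k)$. Since $\K(j)\lea2^{j-1}a$ and $\K(k)\lea k$, we get $2^{j-1}a\lea d+k$. But $2^{j-1}a\ge2^{c-1}(d+1)(k+2)$, a contradiction when $c$ is large.

So $Y\in G(k,x)$. The matrix $A=Y/(3r)$ occurs in the sum defining $\tb$, and $\K(A)\lea\K(Q)+\K(j)+\K(k)$. For large $s$ we have $Y\le 3r\,2^{\K(A)+1}\tb^s$. Hence $2^\ell\tb^s\in G(k,x)$ for some $\ell\lea j+\K(Q)+\K(j)+\K(k)$. Finally, $j+\K(Q)\lea\kappa+\log(k+2)$.
\end{proof}

\begin{lmm}\label{lmm:wishart}
Let $Z$ be a Gaussian $N\times2R$ matrix and $B$ a nonzero $N\times N$ matrix. Put $\tau=\|B\|_F^2$ and $b=\|B\|^2$. If $\tau\ge16Rb$, then
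$$\Pr[\lambda_R(BZZ^*B^*)\le\tau/16]\le e^{-R\tau/(16b)}.$$
\end{lmm}
\begin{proof}
Let $\mu_1\ge\dots\ge\mu_{2R}$ be the singular values of $BZ$. Each entry of $Z^*B^*BZ-\tau I$ has mean zero and second absolute moment $\Tr[(B^*B)^2]\le b\tau$. Hence $\E\sum_i(\mu_i^2-\tau)^2\le4R^2b\tau$. Since $|\mu_i-\sqrt\tau|\le|\mu_i^2-\tau|/\sqrt\tau$, we get $\E\sum_i(\mu_i-\sqrt\tau)^2\le4R^2b$.

Put $f=(\sum_{i>R}\mu_i^2)^{1/2}$. The triangle inequality and Jensen's inequality give
$$\E f\ge\sqrt{R\tau}-2R\sqrt b\ge\sqrt{R\tau}/2.$$
The number $f$ is the Frobenius distance from $BZ$ to the matrices of rank at most $R$, so it is $\sqrt b$-Lipschitz in $Z$. If $\mu_R^2\le\tau/16$, then $f\le\sqrt{R\tau}/4$. Apply \eqref{eq:gauss} with $u=\sqrt{R\tau}/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:proj}]
Write $R=2^k$. When $x$ encodes a projector $B$ of rank $M\ge16R$, put
$$a(k,x)=MR,\qquad G(k,x)=\{T:\lambda_R(BTB)>M/(32R)\}.$$
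Condition 1 holds by Tarski's theorem. Condition 2 holds because eigenvalues are continuous and monotone. For condition 3, take $X=ZZ^*/(2R)$. Then $\E X=I$, so $\E\Tr\sigma X=1$. Lemma \ref{lmm:wishart}, with $\tau=M$ and $b=1$, gives $\Pr[X\notin G(k,x)]\le e^{-MR/16}$.

If $k>m-4$, the claimed inequality follows from $\dd_k(P|\sigma)\ge-1$. Otherwise Lemma \ref{lmm:select} gives $2^\ell\lambda_R(P\tb^sP)>2^{m-k-5}$ with $\ell\le\kappa+O(\log(\kappa+k+2))$. So $\dd_k(P|\sigma)>m-k-5-\ell$. The bound on $\kappa$ is Lemma \ref{lmm:ks}.
\end{proof}

\subsection{Sets of States}

A nonempty compact set $S$ of $n$ qubit density matrices is \emph{elementary} if it is defined by a first order formula over the ordered field of reals, with rational coefficients, in the real and imaginary parts of the entries. Any such formula may serve as the encoding of $S$. Examples are finite sets of elementary states, the pure states in the image of an elementary projector, and the outputs of a channel with elementary Kraus operators.

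\begin{dff}[Squared Gaussian Width]
For a nonempty compact set $S$ of states and a positive matrix $C$, put
$$h_S(C)=\max_{\rho\in S}\Tr C\rho,\qquad\gamma(S,C)=\E\,h_S(C^{1/2}gg^*C^{1/2}),\qquad\gamma(S)=\gamma(S,I).$$
\end{dff}

Thus $\gamma(S)=\E\max_{\rho\in S}\bra g\rho\ket g$ lies between 1 and $N$. For the pure states in the image of $P$ it is $\E\|Pg\|^2$, which is the rank of $P$. The function $v\mapsto h_S(vv^*)$ is the square of a seminorm bounded by the Euclidean norm. For elementary $S$ it is computable by Tarski's theorem. So $\gamma(S,C)$ is computable from elementary $S$ and $C$.

\begin{lmm}\label{lmm:width}
For positive definite $C$, the quantity $\gamma(S,C)$ is monotone in $C$ and at least $h_S(C)$. Moreover,
$$\Pr\big[h_S(C^{1/2}gg^*C^{1/2})\le\gamma(S,C)/8\big]\le\exp\Big(-\frac{\gamma(S,C)}{8h_S(C)}\Big).$$
\end{lmm}
\begin{proof}
Increasing the covariance amounts to adding an independent centered Gaussian vector. This cannot decrease the mean of the convex function $v\mapsto h_S(vv^*)$. Write $\gamma=\gamma(S,C)$. Convexity of $h_S$ gives $\gamma\ge h_S(C)$.

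The function $f(g)=\max_{\rho\in S}\|\rho^{1/2}C^{1/2}g\|$ is $\sqrt{h_S(C)}$-Lipschitz, and $\E f^2=\gamma$. By \eqref{eq:gauss}, $(\E f)^2\ge\gamma-h_S(C)/2\ge\gamma/2$. So $f^2\le\gamma/8$ implies $f\le\E f-\sqrt{\gamma/8}$, and \eqref{eq:gauss} gives the bound.
\end{proof}

\begin{thr}\label{thr:set}
Relativized to a computable $n$ qubit state $\sigma$, every elementary set $S$ satisfies
$$\log\gamma(S)-\dd(S|\sigma)\lel\Ks_{\gamma(S)}(S)\lel\I(S;\ch).$$
\end{thr}
\begin{proof}
It is decidable whether a string encodes an elementary set. From such a string, compute an integer $a_S\ge1$ with $a_S\le\gamma(S)\le3a_S$. Put
$$a(0,S)=a_S,\qquad G(0,S)=\{T:h_S(T)>a_S/8\}.$$
Conditions 1 and 2 hold as before. For $X=gg^*$, Lemma \ref{lmm:width} with $C=I$ gives $\Pr[X\notin G(0,S)]\le e^{-a_S/8}$. So this is a target system.

By Lemma \ref{lmm:select}, $2^\ell h_S(\tb^s)>\gamma(S)/24$ for some $s$ and some $\ell\lel\Ks_{a_S}(S)$. Since $\Ks_{a_S}(S)\lea\Ks_{\gamma(S)}(S)$, the first inequality follows. The second is Lemma \ref{lmm:ks}.
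\end{proof}

Standard estimates evaluate the width for codebooks and noisy encoders.

\begin{cor}\label{cor:examples}
Let $S$ be an elementary set.
\begin{enumerate}
\item[(a)] If $S$ consists of $2^m\ge2$ pure states with pairwise overlaps $|\braket{\phi|\psi}|\le1/2$, then $\log\gamma(S)\eqa\log m$. Hence $\log m-\dd(S|\sigma)\lel\I(S;\ch)$.
\item[(b)] Suppose $S$ is the set of outputs of a channel from $m\le n$ qubits to $n$ qubits, whose Choi state, normalized to trace one, is $\omega$. Put $v=\max\{1,2^m\|\omega\|\}$. Then $v\le\gamma(S)\le O(n)v$. Hence $m+\log\|\omega\|-\dd(S|\sigma)\lel\I(S;\ch)$.
\end{enumerate}
\end{cor}
\begin{proof}
(a) Each $|\braket{g|\phi}|^2$ is exponential with mean 1, so integrating the union bound gives $\gamma(S)\le1+m\ln2$. Sudakov's inequality \cite{BLM13} states that $L$ vectors at pairwise distance at least 1 have $\E\max_\phi\mathrm{Re}\braket{g|\phi}\ge c\sqrt{\log L}$, with an absolute $c>0$. The overlap condition gives this separation, so $\gamma(S)\ge c^2m$.

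(b) Let $A_1,\dots,A_r$ be Kraus operators, with $r\le2^{m+n}$. Let $\Gamma$ be the $2^m\times r$ matrix with columns $A_i^*g$. Then $h_S(gg^*)=\|\Gamma\|^2$ and $\E\Gamma\Gamma^*=I$. Also $\E\Gamma^*\Gamma=(\Tr A_iA_j^*)_{i,j}$, which has the same nonzero eigenvalues as $2^m\omega$. Thus $v=\max\{\|\E\Gamma\Gamma^*\|,\|\E\Gamma^*\Gamma\|\}$, and $\gamma(S)\ge v$ by convexity. The tail bound for rectangular Gaussian series \cite{Tropp12} states that $\Pr[\|\Gamma\|\ge u]\le(2^m+r)e^{-u^2/(2v)}$. Integrating it gives $\gamma(S)\le2v(1+\ln(2^m+r))$.
\end{proof}

\subsection{The Size of the Largest Outlier}

A particular set may contain far larger outliers than its width forces. Taking the covariance to be $\tb$ accounts for them.

\begin{thr}\label{thr:exact}
Relativized to a computable invertible $n$ qubit state $\sigma$, the following hold.
\begin{enumerate}
\item[(a)] For every elementary set $S$,
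$$\dd(S|\sigma)\le\log\gamma(S,\tb)\lel\dd(S|\sigma)+\I(S;\ch).$$
\item[(b)] For every elementary projector $P$ of rank $2^m$ and every $0\le k\le m$,
$$\log\sum_{i\ge2^k}\lambda_i(P\tb P)\lel k+\dd_k(P|\sigma)+\I(P;\ch).$$
In particular,
$$\dd_0(P|\sigma)\le m+\dd(2^{-m}P|\sigma)\lel\dd_0(P|\sigma)+\I(P;\ch).$$
\end{enumerate}
\end{thr}
\begin{proof}
The left inequality in (a) is part of Lemma \ref{lmm:width}. The last display follows from the case $k=0$, because $m+\dd(2^{-m}P|\sigma)=\log\Tr P\tb P$.

We prove the two remaining inequalities together. In case (a), let $k=0$, let $y$ range over elementary sets, and put
$$\Phi_y(T)=\gamma(y,T),\qquad\Psi_y(T)=h_y(T).$$
In case (b), let $R=2^k$, let $y$ range over elementary projectors of rank at least $R$, and put
$$\Phi_y(T)=\sum_{i\ge R}\lambda_i(yTy),\qquad\Psi_y(T)=R\lambda_R(yTy).$$
These functions of $T$ are continuous, monotone and homogeneous of degree one. They are computable at elementary $T$, and $\Phi_y(\tb^s)\ge1/2$. We must show that $\log\Phi_y(\tb)\lel\log\Psi_y(\tb)+\I(y;\ch)$.

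\emph{The random test.} For each positive definite $C$ we construct a random positive $X$, not depending on $y$, with
\begin{equation}\label{eq:X}
\E X=C,\qquad\Pr[\Psi_y(X)\le\Phi_y(C)/64]\le e^{-1/8}\quad\text{for all }y.
\end{equation}
In case (a), take $X=C^{1/2}gg^*C^{1/2}$ and use Lemma \ref{lmm:width}. In case (b), with $Z$ as in Lemma \ref{lmm:wishart}, take
$$X=\frac C2+\frac{C^{1/2}ZZ^*C^{1/2}}{4R}.$$
Put $\tau=\Phi_y(C)$ and $b=\lambda_R(yCy)$. If $\tau<16Rb$, then $\Psi_y(X)\ge Rb/2>\tau/32$ always. Otherwise, diagonalize $yCy$ on the image of $y$, and let $\Pi\le y$ project onto the eigenvectors of index at least $R$. The matrix $B=\Pi C^{1/2}$ has $\|B\|_F^2=\tau$ and $\|B\|^2=b$, and
$$\Psi_y(X)\ge R\lambda_R(\Pi X\Pi)\ge\lambda_R(BZZ^*B^*)/4.$$
By Lemma \ref{lmm:wishart}, this exceeds $\tau/64$ except with probability at most $e^{-1}$. This proves \eqref{eq:X}.

\emph{The targets.} We cannot compute $\tb$, so we attach a stage to each object. For $x=\langle y,s\rangle$, compute a rational $q$ with $\Phi_y(\tb^s)/2\le q\le\Phi_y(\tb^s)$, and put
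$$a(k,x)=1,\qquad G(k,x)=\{T:\Psi_y(T)>q/64\}.$$
Conditions 1 and 2 hold as before. Given finitely many such $x$, let $s^*$ be the largest of their stages, and use \eqref{eq:X} with $C=\tb^{s^*}$. Then $\E\Tr\sigma X\le1$. By monotonicity, $\Phi_y(C)\ge q$ for each of these $x$. So condition 3 holds too.

\emph{The choice of stage.} Fix $y$, and let $v\ge-2$ be the largest integer with $2^v<\Phi_y(\tb)$. From $y$, $v$ and $k$, a search finds an $s$ with $\Phi_y(\tb^s)>2^v$. Put $x=\langle y,s\rangle$. Lemma \ref{lmm:cons} gives $\I(x;\ch)\lea\I(y;\ch)+\K(v)+\K(k)$. Lemmas \ref{lmm:select} and \ref{lmm:ks} then give $2^\ell\Psi_y(\tb)>2^{v-7}$, with
$$\ell\le\I(y;\ch)+O(\log(|\I(y;\ch)|+|v|+k+2)).$$
Thus $v\lea\log\Psi_y(\tb)+\ell$. Since $\log\Psi_y(\tb)\ge k-1$ and $\I(y;\ch)\gea0$, this implies $v\lel\log\Psi_y(\tb)+\I(y;\ch)$. Finally, $\log\Phi_y(\tb)\le v+1$.
\end{proof}

\subsection{Explicit Descriptions}

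The scale parameter in Theorems \ref{thr:proj} and \ref{thr:set} yields bounds that hold for exotic objects too. The length of a string $u$ is $|u|$.

\begin{cor}\label{cor:explicit}
Fix a total computable function $f$, on which the constants may depend. If $P=f(u)$ is an elementary projector of rank $2^m$, $0\le k\le m$, and $\ell=\log(1+|u|/2^{m+k})$, then
$$m-k\le\dd_k(P|\sigma)+\ell+O(\log(\ell+k+2)).$$
In particular, $|u|=O(2^m)$ implies $\dd_0(P|\sigma)\gea m$. If $S=f(u)$ is an elementary set, then $\log\gamma(S)-\dd(S|\sigma)\lel\log(1+|u|/\gamma(S))$.
\end{cor}
\begin{proof}
Let $a$ be $2^{m+k}$ or $\gamma(S)$, respectively, so that $a\le4^n$. Put $j=\lceil\log(1+|u|/a)\rceil$. Draw a string $w$ of length at most $4^n2^j$ with probability proportional to $4^{-|w|}$, and let $Q$ be the distribution of $f(w)$. Since $f$ is total, $\K(Q)\lea\K(j)$. Also $Q(f(u))\ge4^{-|u|}/2$, so $\dd(f(u)|Q)\le2|u|+1$. Hence $\Ks_a(f(u))\lea j+\K(j)$. Apply Theorems \ref{thr:proj} and \ref{thr:set}.
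\end{proof}

For example, a stabilizer code is specified by $O(n^2)$ bits. So every stabilizer code with $m\ge2\log n$ logical qubits contains a state of deficiency at least $m-O(1)$.

The classical analogue of the corollary is false. Let $p$ be uniform on $\{0,1\}^{m+1}$. A list of the strings with $\K(x|p)<m-\lceil\log(m+1)\rceil$ takes at most $2^m$ bits. The first $2^m$ strings missing from this list all have deficiency $O(\log m)$.

\subsection{Optimality}

\begin{thr}\label{thr:opt}
Let $\sigma=2^{-n}I$, and let $\ell\ge0$ and $0\le m<n$ be integers.
\begin{enumerate}
\item[(a)] There is an elementary projector $P$ of rank $2^m$ with $\I(P;\ch)\lea\ell+\K(\ell)+\K(m)$ and
$$\dd_k(P|\sigma)\lea\max\{m-k-\ell,0\}\quad\text{for all }k\le m.$$
\item[(b)] For every elementary set $S_0$ of $n-1$ qubit states there is an elementary isometry $V$ into $\mathbb{C}^N$ such that $S=VS_0V^*$ satisfies $\gamma(S)=\gamma(S_0)$, $\I(S;\ch)\lea\I(S_0;\ch)+\ell+\K(\ell)$, and
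$$\dd(S|\sigma)\lea\max\{\log\gamma(S)-\ell,0\}.$$
\item[(c)] There is a single total computable $f$ with the following property. For each $0\le j\le m$ there is a string $u$ of length $O(n2^{m+j})$ such that $P=f(u)$ is an elementary projector of rank $2^m$ and $\dd_k(P|\sigma)\lea m-\max\{j,k\}$ for all $k\le m$.
\end{enumerate}
\end{thr}
\begin{proof}
Here $\Tr\tb\le N$. From $\ell$ and the $\ell$ bit integer $\lceil2^\ell\Tr\sigma\tb\rceil-1$, find a stage $s$ at which $D=\tb-\tb^s$ has trace at most $N2^{-\ell}$. At least $N/2$ eigenvalues of $\tb^s$ are at most 2. Elementary unitaries are dense in the unitary group, by the Cayley transform. So a search finds an elementary isometry $W:\mathbb{C}^{N/2}\to\mathbb{C}^N$ with $W^*\tb^sW\le3I$. It has $\K(W)\lea\ell+\K(\ell)$.

(a) Split the columns of $W$ into consecutive groups of $2^m$. Let $P$ project onto the span of a uniformly random group. Then $\E\Tr PD\le2^{m-\ell+1}$, and Lemma \ref{lmm:cons} gives $\log\E2^{\I(P;\ch)}\lea\ell+\K(\ell)+\K(m)$. By Markov's inequality, some $P$ has both $\Tr PD$ and $2^{\I(P;\ch)}$ at most three times their means. For this $P$, Weyl's inequality gives
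$$\lambda_{2^k}(P\tb P)\le3+\lambda_{2^k}(PDP)\le3+2^{-k}\Tr PD\le3+6\cdot2^{m-k-\ell}.$$

(b) For any isometry $V$ the vector $V^*g$ is Gaussian, so $\gamma(S)=\gamma(S_0)$. Call this value $\gamma$. The length and direction of a Gaussian vector are independent. So for a Haar unitary $U$ on $\mathbb{C}^{N/2}$ and any unit vector $\psi$, we have $\E h_{S_0}(U^*\psi\psi^*U)=2\gamma/N$.

Compute from $S_0$ a rational $q$ with $\gamma<q\le2\gamma$. The integrand is uniformly continuous in $(U,\psi)$. Hence some elementary probability $\nu$ on elementary unitaries satisfies
$$\E_{U\sim\nu}\,h_{S_0}(U^*\psi\psi^*U)\le2q/N\quad\text{for all unit vectors }\psi.$$
This property is decidable by Tarski's theorem, so $\nu$ can be found from $S_0$.

Put $V=WU$ with $U\sim\nu$. Decompose $W^*DW$ spectrally and use the sublinearity of $h_{S_0}$. This gives
$$\E h_S(\tb)\le3+\E h_{S_0}(U^*W^*DWU)\le3+\frac{2q}{N}\Tr D\le3+4\gamma2^{-\ell}.$$
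By Lemma \ref{lmm:cons}, $\log\E2^{\I(S;\ch)}\lea\I(S_0;\ch)+\ell+\K(\ell)$. Markov's inequality gives one $U$ that meets both bounds within a factor of 3.

(c) Put $M=2^m$ and $J=2^j$. Split the standard basis into consecutive blocks of size $2M$. On some block, the compression $A$ of $\tb$ has trace at most $2M$. Let $w_1,\dots,w_J$ be orthonormal eigenvectors for its $J$ largest eigenvalues. Round them to elementary vectors $v_i$ in the block with $\|v_i-w_i\|\le1/M$, using $O(m+1)$ bits per coordinate. The string $u$ lists $m$, the block and the $v_i$, so $|u|=O(n2^{m+j})$.

The vectors in the block orthogonal to all $v_i$ form a space of dimension at least $M$. The function $f$ computes a basis of this space by Gaussian elimination and outputs the projector $P$ onto the span of the first $M$ basis vectors. On malformed inputs it outputs the empty string.

A unit vector $\phi$ in the image has $|\braket{w_i|\phi}|\le1/M$ for $i\le J$. Therefore
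$$\bra\phi\tb\ket\phi\le\frac{\Tr A}{M^2}+\lambda_{J+1}(A)\le\frac{4M}{J},$$
and $\dd_k(P|\sigma)\le m-j+2$. Also $\Tr P\tb\le2M$, so $\dd_k(P|\sigma)\le m-k+1$.
\end{proof}

Up to logarithmic terms, part (a) shows that neither $m-k$ nor the coefficient 1 of $\I(P;\ch)$ can be improved in Theorem \ref{thr:proj}. Part (b) does the same for Theorem \ref{thr:set}, among the copies of any non-exotic $S_0$. Part (c) matches the projector bound of Corollary \ref{cor:explicit} within $O(\log n)$.

\subsection{Computable Projections}

Say that a program $p$ computes a projector $P$ if, on input $i$, it outputs an elementary projector within $2^{-i}$ of $P$ in operator norm. As in \cite{Epstein23}, $\I(P;\ch)$ is then the minimum of $\I(p;\ch)$ over such programs.

\begin{cor}\label{cor:comp}
Relativized to a computable $n$ qubit state $\sigma$, every computable projector $P$ of rank $2^m$ satisfies, for $0\le k\le m$,
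$$m-k\le\dd_k(P|\sigma)+\I(P;\ch)+O(\log(|\I(P;\ch)|+k+2)).$$
\end{cor}
\begin{proof}
Put $\sigma'=(\sigma+I/N)/2$ and $\tb'=\tb_{\sigma'}$. The state $\sigma'$ is computable from the same auxiliary string, so Theorem \ref{thr:proj} applies to it with the same $\K$ and $\I$. We have $\|\tb'\|\le2N$. Also $\tb'/2$ is a $\sigma$-test of constant complexity, so $\dd_k(P|\sigma)\gea\dd_k(P|\sigma')$.

Let $p$ attain $\I(P;\ch)$, and let $P'$ be its output on input $n+1$. Then $P'$ has rank $2^m$, and $\I(P';\ch)\lea\I(P;\ch)$ by Lemma \ref{lmm:cons}, where on the left $P'$ is encoded as a matrix. Moreover $\|P\tb'P-P'\tb'P'\|\le2$. So the eigenvalues of index $2^k$ of these two matrices differ by at most 2, and both are at least $1/2$. Hence $\dd_k(P|\sigma')\eqa\dd_k(P'|\sigma')$. Apply Theorem \ref{thr:proj} to $P'$ and $\sigma'$.
\end{proof}

\section{Discussion}

The motivation for \eqref{eq:old} was quantum coding by projection, as in Schumacher compression. For a non-exotic computable code space of rate $m/n$, that bound gives outliers only at rates above $2/3$. Corollary \ref{cor:comp} gives them at every positive rate, with about one bit of deficiency for each encoded qubit.

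These outliers need not be codewords. Take $\sigma$ maximally mixed, and apply Theorem \ref{thr:opt}(b) with $\ell=0$ to the standard basis of $n-1$ qubits. The result is a set of $2^{n-1}$ orthonormal states, with bounded halting information, whose deficiencies are all at most $\log n+O(1)$. By Theorem \ref{thr:proj}, their span contains a state of deficiency $n-O(1)$. The outliers that a scheme is forced to send therefore depend on which superpositions it uses, and Gaussian width measures this dependence.

We have not determined the best logarithmic terms. Our proofs also use the computability of $\sigma$, and we leave open what holds for uncomputable sources.

\end{document}
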